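# The price of robustness in the marginalizable frailty model for clustered binary data

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We determine how much efficiency is lost when the frailty model of Zhang and Chan is fitted by its optimally weighted estimating equation instead of by maximum likelihood. Under exchangeable correlation and a continuous linear predictor, the relative efficiency for every nonzero within-cluster slope tends to zero as the cluster size $n$ grows. The likelihood information in a cluster has order $n$. When the linear predictor fills a bounded interval, the information in the estimating equation is asymptotically $n^\gamma(\log n)^{-2}$ times a nonconstant periodic function of $\log n$. The exponent $\gamma$ is a ratio of elliptic integrals and can be any number in $(0,1)$. We also obtain the rate for normal covariates. No estimator that is regular under the marginal model avoids the loss, but an equation based on pairs of outcomes restores the order $n$.

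## 1 Introduction

Clustered binary data can be analyzed through a marginal mean model or through a full joint distribution. The first route protects against misspecified dependence, while the second is more precise when its assumptions hold. Choosing between them requires knowing what the protection costs.

Marginal models are usually fitted by the generalized estimating equation (GEE) of Liang and Zeger (1986). With the true covariance matrix as its working covariance, GEE attains the semiparametric efficiency bound of Chamberlain (1987). Fitzmaurice (1995) and Mancl and Leroux (1996) studied the loss caused by a wrong working matrix, and Chaganty and Joe (2004) compared GEE with maximum likelihood in small clusters. Xie and Yang (2003) gave conditions for consistency and asymptotic normality in large clusters.

For mixed effects models, large-cluster variances were derived by Jiang, Wand and Bhaskaran (2022), and developed further by Maestrini, Bhaskaran and Wand (2023) and Gao, Mo and Lyu (2026). With $m$ clusters of size $n$, two orders appear in this literature: $1/m$ for parameters tied to the random effects, and $1/(mn)$ for the remaining within-cluster coefficients.

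Zhang and Chan (2014), following Conaway (1990), combined a log-log link with correlated exponential frailties. Their conditional coefficients are also marginal log odds ratios, so GEE and maximum likelihood estimate the same parameter. In simulations with small clusters, they found that optimally weighted GEE lost almost nothing. We ask whether this remains true in large clusters.

It does not, and the variance of the robust estimator has neither of the two familiar orders. To our knowledge, an intermediate rate of this kind has not been derived before for optimally weighted GEE. Our starting point is the reproducing kernel view of generalized least squares (Parzen, 1961), which here leads to approximating a logarithm by analytic functions. Related power laws are known for analytic continuation from noisy data (Demanet and Townsend, 2019; Grabovsky and Hovsepyan, 2020). We borrow from that work the passage to an annulus, and from Szegő's theory of extremal polynomials (see Widom, 1969) the use of outer functions.

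Section 2 describes the model and Section 3 states the results. Three-level data are treated in Section 4, and values of the exponent are given in Section 5. Section 6 concludes. The conditions and all proofs are in the appendix.

## 2 The model and its information

### 2·1 Exchangeable frailties

We describe one cluster of size $n\ge2$. The covariate vectors $X_1,\ldots,X_n$ are independent copies of a vector $X$ whose first coordinate is one. Write $e=(1,0,\ldots,0)^T$ and $\eta_j=X_j^T\beta$. Symbols without a subscript refer to the generic vector $X$.

Fix $0<\rho<1$ and put $c=\rho^{1/2}$. Let $Z_0,\ldots,Z_n$ be independent standard complex normal variables, independent of the covariates. The frailties
$$a_j=|c^{1/2}Z_0+(1-c)^{1/2}Z_j|^2$$
are standard exponential with common correlation $\rho$. Given covariates and frailties, the binary outcomes $Y_j$ are independent with success probabilities $\exp(-a_je^{-\eta_j})$. This is the exchangeable model of Zhang and Chan (2014). Given the covariates alone, the means of $Y_j$ and $Y_jY_k$, $j\neq k$, are
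$$p_j=\frac1{1+e^{-\eta_j}},\qquad p_{jk}=\frac{p_jp_k}{1-\rho q_jq_k},\qquad\text{where } q_j=1-p_j. \tag{1}$$

### 2·2 Relative efficiency

Let $V$ be the covariance matrix of the outcomes given the covariates, and let $D$ have rows $p_jq_jX_j^T$. The information in the optimally weighted GEE is $J_n=E(D^TV^{-1}D)$. Let $I_n$ be the Fisher information for $(\beta,\rho)$. For a contrast $h^T\beta$ with $h\ne0$, define
$$\mathcal V_n(h)=h^TJ_n^{-1}h,\qquad \mathcal V_n^{\rm ML}(h)=(h^T,0)I_n^{-1}(h^T,0)^T,\qquad \mathrm{eff}_n(h)=\frac{\mathcal V_n^{\rm ML}(h)}{\mathcal V_n(h)}.$$
The first two quantities are the usual asymptotic variances as $m\to\infty$, with $\rho$ estimated in both procedures. We study their dependence on $n$.

Throughout, $\asymp$ means that a ratio stays between two positive constants. These constants, and the generic constant $C$, may depend on $\beta$, $\rho$ and the law of $X$, but not on $n$.

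### 2·3 An approximation problem behind the weighting matrix

Put
$$z=cq,\qquad \tau=pq\,\frac{1-\rho q^2}{1-\rho q},$$
so that $pq\le\tau\le2pq$. By (1), the rescaled covariance matrix $\tilde V$ has entries
$$\tilde V_{jk}=\frac{V_{jk}}{p_jq_jp_kq_k}=\frac{\rho}{1-z_jz_k}+\frac{1(j=k)}{\tau_j}. \tag{2}$$
Let $H^2$ be the Hardy space of real power series $f(z)=\sum_{l\ge0}f_lz^l$ with $\|f\|^2=\sum f_l^2<\infty$. Its reproducing kernel is $1/(1-zz')$. The ridge regression identity therefore gives
$$u^TD^TV^{-1}Du=\min_{f\in H^2}\Big[\rho^{-1}\|f\|^2+\sum_{j=1}^n\tau_j\{X_j^Tu-f(z_j)\}^2\Big]. \tag{3}$$
The population version of this quadratic form, and its value at $\beta$, are
$$L_n(u)=\min_{f\in H^2}\Big[\rho^{-1}\|f\|^2+nE\big(\tau\{X^Tu-f(z)\}^2\big)\Big],\qquad \lambda_n=L_n(\beta). \tag{4}$$
At $u=\beta$ the function being approximated is
$$\eta=\ell(z)=\log\frac{c-z}{z}.$$
It is analytic on the range of $z$, but has branch points at $0$ and $c$, inside the unit disc. The position of these two points determines the loss of efficiency.

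## 3 Efficiency of the robust estimator

### 3·1 Large cluster properties

The first theorem identifies the contrasts that are affected. Its conditions hold whenever the non-intercept covariates have a joint density and finite variances, and at least one slope is nonzero.

**Theorem 3.1.** *Suppose conditions C.1–C.3 in the appendix hold. Then*

*(a) $\mathcal V_n(h)\asymp(h^Te)^2+(h^T\beta)^2/\lambda_n+|h|^2/n$, and $\lambda_n=o(n)$;*

*(b) $\mathcal V_n^{\rm ML}(h)\asymp(h^Te)^2+|h|^2/n$;*

*(c) if $h^Te=0$ and $h^T\beta\ne0$, then $\mathrm{eff}_n(h)\asymp\lambda_n/n\to0$. For every other fixed $h$, the efficiency is bounded away from zero.*

Thus every nonzero slope suffers an unbounded loss, whereas the intercept, zero slopes and ratios of slopes do not. What GEE estimates poorly is the common scale of the slopes.

### 3·2 Bounded linear predictors

Suppose $\eta$ fills a bounded interval, so that $z$ ranges over some $[z_-,z_+]\subset(0,c)$. Write
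$$M(z)=\frac{1-z}{1+z},\qquad \kappa=\frac{M(z_+)}{M(z_-)},\qquad \mathcal F(x)=\int_0^x\frac{dt}{\{(1-t^2)(1-\kappa^2t^2)\}^{1/2}}.$$
Let $K=\mathcal F(1)$, and let $K'$ be the same complete integral with modulus $\kappa'=(1-\kappa^2)^{1/2}$. Define
$$\gamma_0=\frac{\mathcal F\{M(z_-)\}}K,\qquad \gamma_1=\frac{\mathcal F\{M(c)/M(z_+)\}}K,\qquad \gamma=\max(\gamma_0,\gamma_1),\qquad R=e^{\pi K/K'}. \tag{5}$$

**Theorem 3.2.** *Suppose conditions C.1–C.4 hold, $h^Te=0$ and $h^T\beta\ne0$. Then, as $n\to\infty$,*

*(a) the variance and efficiency satisfy*
$$\mathcal V_n(h)\sim(h^T\beta)^2\,\frac{(\log n)^2}{n^\gamma\,\Psi(n)},\qquad \mathrm{eff}_n(h)\asymp\frac1{n^{1-\gamma}(\log n)^2},$$
*where*
$$\Psi(x)=8(\log R)^2\sum_{j\in\mathbb Z}b_j^2\,\frac{(xR^{-2j})^{1-\gamma}}{1+2xR^{-2j}/\chi},$$
*and the constants $\chi>0$ and $b_j=b_{j+2}$ are given in (A.6) and (A.7);*

*(b) $\Psi$ is positive and continuous, satisfies $\Psi(R^4x)=\Psi(x)$, and is not constant.*

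The exponent depends only on $\rho$ and the range of the marginal probabilities. It tends to zero as this range shrinks to a point, and to one as $z_-\to0$. By continuity, every value in $(0,1)$ occurs for every $\rho$. Part (b) shows that the normalized variance oscillates and has no limit.

### 3·3 Normal linear predictors

The simulations of Zhang and Chan (2014) used a normal covariate, with $\mathrm{var}(\eta)=5.76$. In such designs the efficiency decays more slowly than any power of $n$, but faster than any power of $\log n$.

**Theorem 3.3.** *Suppose conditions C.1–C.3 hold, $\eta$ is normal, $h^Te=0$ and $h^T\beta\ne0$. Then, as $n\to\infty$,*
$$\log\mathrm{eff}_n(h)\sim-\frac{2(\log\log n)^2}{\mathrm{var}(\eta)}.$$

### 3·4 Discussion of inference methods

Better weights cannot remove the loss. By Chamberlain (1987), $J_n^{-1}$ is a lower bound for the asymptotic variance of every estimator that is regular when only the marginal mean is specified.

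The full likelihood is not needed to recover the order $1/n$, however. The statistic $T$ in (A.3) uses only the pairwise probabilities in (1) and has $O(n^2)$ terms. Combined with the estimating function $Y_1-p_1$, it gives slopes a sandwich variance of order $1/n$, by the moment calculations following (A.3). Its weights depend on the covariate distribution, and its validity requires the pairwise model. The construction removes the shared random effect, in the spirit of functional differencing (Bonhomme, 2012).

## 4 Generalization to three-level clustered data

Suppose a cluster consists of many individuals, each observed the same fixed number of times, with $n$ observations in total. As in Zhang and Chan (2014, Section 4), let the frailty correlation be $\rho_2$ between individuals and $\rho_2+\rho_3$ within an individual. We assume $0<\rho_2<\rho_2+\rho_3<1$, with both parameters unknown.

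**Theorem 4.1.** *Suppose conditions C.1–C.3 hold and $h^Te=0$. Then $\mathcal V_n(h)$ and $\mathcal V_n^{\rm ML}(h)$ have the same orders as in the two-level model with $\rho=\rho_2$.*

The efficiency rates in Theorems 3.2 and 3.3 therefore carry over, and do not depend on $\rho_3$.

## 5 Numerical values

Table 1 evaluates (5) for several ranges of the marginal success probability. For example, with $\rho=0.9$ and probabilities between $0.2$ and $0.8$, the robust information grows like $n^{0.47}/(\log n)^2$.

*Table 1. The exponent $\gamma$, to two decimals.*

| Range of $p$ | 0.40–0.60 | 0.20–0.80 | 0.05–0.30 | 0.70–0.95 |
|---|---|---|---|---|
| $\rho=0.5$ | 0.33 | 0.53 | 0.65 | 0.72 |
| $\rho=0.9$ | 0.27 | 0.47 | 0.33 | 0.70 |

These rates describe large clusters. They do not conflict with the small losses reported for clusters of five to seven observations.

## 6 Concluding remarks

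We have shown that the efficiency of the robust estimator in the exponential frailty model vanishes in large clusters, and have found the rate.

The result depends on the particular form of this model. In the probit-normal model and the bridge model of Wang and Louis (2003), changing the random effect variance rescales the marginal coefficients while leaving the conditional model unchanged. Even the likelihood then has bounded information per cluster about their scale. The exponential frailty model has no such parameter, so the likelihood can learn the scale from within-cluster comparisons.

Our limits take $m\to\infty$ before $n\to\infty$, and our covariates are independent within clusters. Cluster-level covariates are not covered.

## Appendix

We use the following conditions.

C.1 $E|X|^2<\infty$.

C.2 The linear predictor $\eta$ has a density $f_\eta$.

C.3 If $X^Tu$ is almost surely a function of $\eta$, then $u\in\mathrm{span}(e,\beta)$.

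C.4 The support of $\eta$ is a compact interval $[\eta_-,\eta_+]$, and
$$\int_{\eta_-}^{\eta_+}\frac{\log f_\eta(t)}{\{(t-\eta_-)(\eta_+-t)\}^{1/2}}\,dt>-\infty.$$

Condition C.4 is Szegő's condition. It allows $f_\eta$ to vanish like any power at the endpoints, as happens for covariates uniform on a convex body.

### Proof of Theorem 3.1

*Part (a).* We first show that
$$\tfrac12L_n(u)\le u^TJ_nu\le L_n(u). \tag{A.1}$$
Let $f$ be the minimizer in (4). Substituting it in (3) gives the upper bound. For the lower bound put $w=\tau\{X^Tu-f(z)\}$. The normal equations are
$$nE\{w\varphi(z)\}=\rho^{-1}\langle f,\varphi\rangle,\qquad \varphi\in H^2. \tag{A.2}$$
Hence $nE(wX^Tu)=nE(w^2/\tau)+\|f\|^2/\rho=L_n(u)$. For $W=(w_1,\ldots,w_n)^T$, equations (2) and (A.2) give
$$E(W^T\tilde VW)=nE\frac{w^2}{pq}+n(n-1)\rho\sum_{l\ge0}\{E(wz^l)\}^2\le2nE\frac{w^2}\tau+\frac{\|f\|^2}\rho\le2L_n(u).$$
By the Cauchy–Schwarz inequality, $L_n(u)^2\le E(W^T\tilde VW)\,u^TJ_nu$. This proves (A.1).

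Write $u=u_0e+u_1\beta+u_\perp$, with $u_\perp$ orthogonal to $e$ and $\beta$. By C.2 and C.3 the form $L_1$ is positive definite, and
$$L_n(u)\ge L_1(u)\ge|u|^2/C,\qquad L_n(u)\ge nE\{\tau\,\mathrm{var}(X^Tu\mid\eta)\}\ge n|u_\perp|^2/C.$$
The choices $f=1$ and $f=0$ give $L_n(e)\le1/\rho$ and $L_n(u_\perp)\le Cn|u_\perp|^2$. The triangle inequality for the norm $L_n^{1/2}$ now yields
$$L_n(u)\asymp u_0^2+\lambda_nu_1^2+n|u_\perp|^2.$$
Polynomials are dense in $L^2$ of the law of the bounded variable $z$, so $\lambda_n/n\to0$. Part (a) follows from $\mathcal V_n(h)=\sup_u(h^Tu)^2/(u^TJ_nu)$.

*Part (b).* Reparametrize by $\nu=c/(1-c)$ and $\alpha=\beta+e\log(1+\nu)$. Put $A=|Z_0|^2$ and $v=1/(1+e^{X^T\alpha})$. Integrating out $Z_1,\ldots,Z_n$ shows that the pairs $(X_j,Y_j)$ are independent and identically distributed given $A$, with
$$\pi_j=\mathrm{pr}(Y_j=1\mid X_j,A)=(1-v_j)e^{-\nu Av_j}.$$
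Let $\mathcal I_n(u,t)$ be the Fisher information for $(\alpha,\nu)$ in the direction $(u,t)$. We claim that $\mathcal I_n(u,t)\asymp n|u|^2+t^2$.

Observing $\nu A$ can only increase the information. Its law depends only on $\nu$ and carries information $\nu^{-2}$. Given $\nu A$, the law of the outcomes depends only on $\alpha$. Since $|\partial_\alpha\log\pi_j|\le|X_j|v_j(1+\nu A)$ and $1-\pi_j\ge v_j$, each outcome contributes at most $|u|^2E\{|X|^2(1+\nu A)^2\}$. This proves the upper bound.

For the lower bound, put $S=v_1+v_2$. Then $p_{12}=(1-v_1)(1-v_2)/(1+\nu S)$, and
$$\Gamma=\partial_\alpha\log p_{12}=\sum_{j=1}^2X_jv_j\Big\{1+\frac{\nu(1-v_j)}{1+\nu S}\Big\}.$$
Define
$$\omega_{12}=\Gamma-\frac{E(p_{12}\Gamma\mid S)}{E(p_{12}\mid S)},\qquad T=\binom n2^{-1}\sum_{j<k}\omega_{jk}(Y_jY_k-p_{jk}), \tag{A.3}$$
where $\omega_{jk}$ is the same function of $(X_j,X_k)$. Let $B=E(p_{12}\omega_{12}\omega_{12}^T)$.

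We have $E(p_{12}\omega_{12}\mid S)=0$ and $\pi_1\pi_2=p_{12}(1+\nu S)e^{-\nu AS}$. Given $A$, therefore, $T$ is a U-statistic with mean zero. The variance of a U-statistic of order two is at most $2/n$ times that of its kernel, so $\mathrm{var}(T)\le2B/n$.

Hold the function $T$ fixed and differentiate its expectation at the true parameter. The derivative in $\alpha$ is $E(p_{12}\omega_{12}\Gamma^T)=B$. The derivative in $\nu$ is zero, because $\partial_\nu\log p_{12}$ is a function of $S$. The information inequality applied to $u^TT$ gives
$$\mathcal I_n(u,t)\ge\tfrac n2\,u^TBu.$$

To see that $B$ is nonsingular, suppose $u^TBu=0$. Then $u^T\Gamma$ is almost surely a function of $S$. Its conditional variance given $(v_1,v_2)$ vanishes, so $\mathrm{var}(X^Tu\mid v)=0$. By C.3,
$$X^Tu=y(v)=y_0+y_1\log\{v/(1-v)\}$$
for constants $y_0,y_1$. Thus $u^T\Gamma$ is an analytic function of $(v_1,v_2)\in(0,1)^2$. By C.2 and Fubini's theorem, it is constant on the segment $v_1+v_2=s$ for a set of $s$ of positive measure. Its derivative along $(1,-1)$ therefore vanishes identically. With $A_1(v)=vy(v)$ and $A_2(v)=v(1-v)y(v)$, this says
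$$(1+\nu S)\{A_1'(v_1)-A_1'(v_2)\}+\nu\{A_2'(v_1)-A_2'(v_2)\}=0.$$
As $v_1\to0$, both $A_1'(v_1)$ and $A_2'(v_1)$ equal $y_1\log v_1+O(1)$, so $y_1=0$. The identity then reduces to $2\nu y_0(v_2-v_1)=0$. Hence $X^Tu=0$ almost surely, and $u=0$.

Finally, the information inequality for $Y_1-p_1$ gives
$$\mathcal I_n(u,t)^{1/2}\ge\big|E[pq\{X^Tu-t/(1+\nu)\}]\big|\ge|t|/C-C|u|.$$
This proves the claim. The gradient of $h^T\beta$ in $(\alpha,\nu)$ is $(h,-h^Te/(1+\nu))$, so (b) follows. Part (c) follows from (a), (b) and $\lambda_n\ge\lambda_1>0$. ∎

### Proof of Theorem 3.2

Steps 1–4 show that $\lambda_n\sim n^\gamma(\log n)^{-2}\Psi(n)$. Step 5 transfers this to $\mathcal V_n(h)$, and Step 6 proves (b). We write $\oint_s$ for the average over the circle $|\zeta|=s$.

*Step 1: passage to an annulus.* The Jacobi function $\mathrm{dn}(\cdot,\kappa')$ is even and has period $2K'$. Modulo this period, it maps the strip $0<\mathrm{Im}\,x<K$ conformally onto the right half-plane slit along $[\kappa,1]$ (see Nehari, 1952, Chapter VI). Hence
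$$\psi(e^{i\theta})=M\{M(z_-)\,\mathrm{dn}(K'\theta/\pi,\kappa')\}$$
maps $1<|\zeta|<R$ conformally onto the unit disc slit along $[z_-,z_+]$. It is analytic on the closed annulus $R^{-1}\le|\zeta|\le R$ and satisfies $\psi(1/\zeta)=\psi(\zeta)$. The unit circle covers the slit twice, with simple critical points at $\pm1$. The circle $|\zeta|=R$ is mapped diffeomorphically onto $|z|=1$. We regard functions of $z$ as functions of $\zeta$ through $\psi$.

Put $r_i=R^{1-\gamma_i}$ for $i=0,1$, and $r=\min(r_0,r_1)=R^{1-\gamma}$. The identities
$$\mathrm{dn}(ix,\kappa')=1/\mathrm{sn}(K-x,\kappa),\qquad \mathrm{dn}(K'+ix,\kappa')=\kappa\,\mathrm{sn}(K-x,\kappa)$$
give $\psi(r_0)=0$ and $\psi(-r_1)=c$. The functions
$$\frac{\psi(\zeta)}{(1-\zeta/r_0)(1-\zeta^{-1}/r_0)},\qquad \frac{c-\psi(\zeta)}{(1+\zeta/r_1)(1+\zeta^{-1}/r_1)}$$
are therefore analytic and zero-free on the closed annulus. They are positive on the unit circle, so they have analytic logarithms. It follows that the Fourier coefficients $\ell_j=\ell_{-j}$ of $\ell$ on the unit circle satisfy
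$$\ell_j=j^{-1}\{r_0^{-j}-(-r_1)^{-j}\}+O(R^{-j}),\qquad j\ge1.$$

Let $k$ be the even integer with $1\le nR^{-2k}<R^4$. Put $\varepsilon=r^{-k}/k$ and $\iota_i=1(r_i=r)$. For each $j\in\mathbb Z$, as $n\to\infty$,
$$\ell_{k+j}/\varepsilon\to\{\iota_0-(-1)^j\iota_1\}r^{-j},\qquad |\ell_{k+j}|/\varepsilon\le C(1+|j|)r^{-j}. \tag{A.4}$$

*Step 2: removal of the weights.* Define a measure $\mu$ by $\int\varphi\,d\mu=E\{\tau\varphi(z)\}$. If $f_z$ is the density of $z$, a change of variables gives
$$\int\varphi\,d\mu=\oint_1\varphi\sigma,\qquad \frac{\|f\|^2}\rho=\oint_R|f|^2\sigma_R, \tag{A.5}$$
where $\sigma=\pi\tau f_z|\psi'|$ and $\sigma_R=R|\psi'|/\rho$. By C.4, $\log\sigma$ is integrable. Set
$$\chi=\exp\Big(\oint_R\log\sigma_R-\oint_1\log\sigma\Big). \tag{A.6}$$

Let $G_{\rm o}$ be the outer function on $|\zeta|>1$ with $|G_{\rm o}|^2=\sigma$ on the unit circle and $G_{\rm o}(\infty)>0$. On $\zeta=Re^{i\theta}$, the function $\frac12\log\{\sigma_R/(\chi|G_{\rm o}|^2)\}$ is real analytic, even in $\theta$ and of mean zero. Write it as $\sum_{j\ge1}s_j\cos j\theta$, and define
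$$G(\zeta)=G_{\rm o}(\zeta)\exp\Big(\sum_{j\ge1}s_j\frac{\zeta^j-\zeta^{-j}}{R^j-R^{-j}}\Big),\qquad b_j=\iota_0G(r)-(-1)^j\iota_1G(-r). \tag{A.7}$$
Then $|G|^2=\sigma$ on $|\zeta|=1$, and $|G|^2=\sigma_R/\chi$ on $|\zeta|=R$. The Laurent coefficients $G_i$ are real and bounded by $C\min(1,R^{-i})$. Also $G(\pm r)>0$, so $b_1>0$.

Let $\mathcal H$ be the closure of the real Laurent polynomials in $L^2$ of the two circles. The products $GF$, with $F$ a real Laurent polynomial, are dense in $\mathcal H$. Indeed, Beurling's theorem states that the polynomial multiples of an outer function are dense in the Hardy space (Duren, 1970, Chapter 7). Thus multiples of $G_{\rm o}$ by polynomials in $1/\zeta$ approximate $1$ on both circles. The exponential factor in (A.7) and its reciprocal are uniform limits of Laurent polynomials.

Put $d_j=b_jr^{-j}$. We shall show that, along any subsequence with $nR^{-2k}\to s$,
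$$\frac{\lambda_n}{\varepsilon^2R^{2k}}\to\Lambda(s)=\sum_{j\in\mathbb Z}\frac{d_j^2}{1/(2s)+R^{-2j}/\chi}. \tag{A.8}$$
The function $\Lambda$ is positive and continuous because $1<r<R$. Hence (A.8) gives $\lambda_n\sim\varepsilon^2R^{2k}\Lambda(nR^{-2k})$. Shifting the summation index by the even integer $k$ and using $k\sim\log n/(2\log R)$ turns this into $n^\gamma(\log n)^{-2}\Psi(n)$.

*Step 3: the lower bound in (A.8).* Fix a real Laurent polynomial $P=\sum P_j\zeta^{-j}$. Define $w$ on $[z_-,z_+]$ by $w\sigma=2\,\mathrm{Re}(\zeta^{-k}PG)$ on the unit circle. This is possible because the right side is even in $\theta$. The Riemann–Lebesgue lemma gives
$$\int w^2d\mu\to2\sum_jP_j^2.$$
By (A.4) and dominated convergence,
$$\varepsilon^{-1}\int w\ell\,d\mu=2\sum_jP_j\sum_iG_i\,\ell_{k+j-i}/\varepsilon\to2\sum_jP_jd_j.$$
For a polynomial $f$, moving the contour gives $\int wf\,d\mu=2\oint_Rf\zeta^{-k}PG$. Hence, by (A.5),
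$$\Big(\int wf\,d\mu\Big)^2\le\frac{\|f\|^2}\rho\cdot\frac4\chi\sum_jP_j^2R^{-2(k+j)}.$$
This bound extends to all $f\in H^2$ by density.

Integrate $n(\ell-f)^2\ge2tw(\ell-f)-t^2w^2/n$ against $\mu$, with $t=\varepsilon R^{2k}$. Add $\|f\|^2/\rho$ and minimize over $\|f\|$. The three preceding displays give
$$\liminf\frac{\lambda_n}{\varepsilon^2R^{2k}}\ge\sum_j\Big\{4P_jd_j-P_j^2\Big(\frac2s+\frac{4R^{-2j}}\chi\Big)\Big\}.$$
The supremum over $P$ is $\Lambda(s)$.

*Step 4: the upper bound in (A.8).* The formula $\Pi_j(z)=\zeta^j+\zeta^{-j}$ defines a bounded analytic function on the slit disc. It is continuous across the slit, so $\Pi_j\in H^2$. Fix a real Laurent polynomial $F=\sum F_j\zeta^j$ and take
$$f=\ell_0+\sum_{1\le j<k}\ell_j\Pi_j+\varepsilon\sum_jF_j\Pi_{k+j},\qquad U(\zeta)=\frac{\iota_0}{1-\zeta/r}-\frac{\iota_1}{1+\zeta/r}.$$
Summing geometric series with the help of (A.4), we obtain the uniform expansions
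$$\ell-f=2\varepsilon\,\mathrm{Re}\{\zeta^k(U-F)\}+o(\varepsilon)\quad(|\zeta|=1),$$
$$f=-\varepsilon\zeta^k\{U-F+o(1)\}\quad(|\zeta|=R).$$
By (A.5) and the Riemann–Lebesgue lemma,
$$\limsup\frac{\lambda_n}{\varepsilon^2R^{2k}}\le2s\oint_1|G(U-F)|^2+\chi\oint_R|G(U-F)|^2.$$

Let $U^*$ be $U$ with $\iota_0,\iota_1$ replaced by $\iota_0G(r),\iota_1G(-r)$. The poles of $GU-U^*$ cancel, so this function lies in $\mathcal H$. By the density statement in Step 2, we may replace $G(U-F)$ in the bound by $U^*-F^*$, for any real Laurent polynomial $F^*$.

Now $U^*$ equals $\sum_{j\ge0}d_j\zeta^j$ on the inner circle and $-\sum_{j<0}d_j\zeta^j$ on the outer circle. With $x_j=F_j^*+d_j1(j<0)$, the bound becomes
$$\sum_j\{2s(d_j-x_j)^2+\chi R^{2j}x_j^2\}.$$
Minimizing over an increasing finite set of the $x_j$ gives $\Lambda(s)$. This proves (A.8), and in particular $\lambda_n\to\infty$.

*Step 5: from $\lambda_n$ to the variance.* By (A.1), $\mathcal V_n(h)\ge(h^T\beta)^2/\lambda_n$. For the converse, consider $u$ with $u^TJ_nu\le1$. The proof of Theorem 3.1 gives
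$$u_0=O(1),\qquad u_1=O(\lambda_n^{-1/2}),\qquad u_\perp=O(n^{-1/2}).$$
Since $h^Te=0$ and $\lambda_n=o(n)$, it suffices to prove that $\lambda_nu_1^2\le1+o(1)$ uniformly in such $u$.

Let $f^*$ be the minimizer defining $\lambda_n$, and now put $w=\tau(\ell-f^*)$. Then $\|f^*\|^2\le\lambda_n$ and $Ew^2\le\lambda_n/n$. For $\varphi\in H^2$ define
$$N_n(\varphi)=\frac{\|\varphi\|^2}\rho+\sum_{j=1}^n\tau_j\varphi(z_j)^2,\qquad \xi(\varphi)=\sum_{j=1}^n\big[w_j\varphi(z_j)-E\{w\varphi(z)\}\big],$$
and let $\Delta_n=\sup_\varphi\xi(\varphi)^2/N_n(\varphi)$. We need three estimates:
$$f^*(0)=o(\lambda_n^{1/2}),\qquad E(wX)=o\{(\lambda_n/n)^{1/2}\},\qquad E\Delta_n=o(\lambda_n). \tag{A.9}$$

For the first, $f^*/\lambda_n^{1/2}$ is bounded in $H^2$ and tends to zero in $L^2(\mu)$. Every weak limit point vanishes on $[z_-,z_+]$, and hence identically.

For the second, $(n/\lambda_n)^{1/2}w$ is a function of $z$ that is bounded in $L^2$. By (A.2), its inner product with each polynomial tends to zero. The same therefore holds for its inner product with $E(X\mid z)$.

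For the third, fix $n_0\le n$ and use $N_n\ge N_{n_0}$. The first $n_0$ summands of $\xi$ are centered, and the others are centered and independent of $N_{n_0}$. Taking second moments in the Hilbert norm dual to $N_{n_0}^{1/2}$ gives
$$E\Delta_n\le\{Cn_0+2n\delta(n_0)\}Ew^2,\qquad \delta(n_0)=E\sup_{z\in[z_-,z_+]}\sup_\varphi\frac{\varphi(z)^2}{N_{n_0}(\varphi)}.$$
On $[z_-,z_+]$ we have $|\varphi|+|\varphi'|\le C\|\varphi\|$, and $\tau$ is bounded below. If every point of the interval is within distance $t$ of at least $l$ of $z_1,\ldots,z_{n_0}$, averaging over these points gives $\varphi(z)^2\le C(l^{-1}+t^2)N_{n_0}(\varphi)$. For fixed $l$ and $t$, this event has probability tending to one as $n_0\to\infty$. Hence $\delta(n_0)\to0$, which completes (A.9).

Substitute $f=u_1f^*+u_0+\varphi$ in (3). By (A.2), the objective equals
$$u_1^2\Big(\frac{\|f^*\|^2}\rho+\sum_j\frac{w_j^2}{\tau_j}\Big)+\frac{2u_0u_1f^*(0)}\rho+2u_1\sum_jw_jX_j^Tu_\perp-2u_1\xi(\varphi)+Q,$$
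where $Q=\|u_0+\varphi\|^2/\rho+\sum_j\tau_j\{X_j^Tu_\perp-\varphi(z_j)\}^2\ge0$. Let $Q_0$ be the value of $Q$ at $\varphi=0$. Then $EQ_0\le C$ and $Q\ge N_n(\varphi)/2-Q_0$. For $0<t<1$ and every $\varphi$, it follows that
$$Q-2u_1\xi(\varphi)\ge tQ-2u_1\xi(\varphi)\ge-tQ_0-2u_1^2\Delta_n/t.$$
Minimize over $\varphi$, take expectations and apply (A.9). This gives $1\ge\lambda_nu_1^2-Ct-o(1)$ for every $t$. Hence $\mathcal V_n(h)\sim(h^T\beta)^2/\lambda_n$. Together with Theorem 3.1(b), this proves (a).

*Step 6: oscillation.* Positivity, continuity and periodicity are immediate from the series for $\Psi$. Put $y=\pi/\log R$ and $\vartheta=1-\gamma-iy$. Unfolding the series gives
$$\int_0^{4\log R}\Psi(e^t)e^{-iyt}dt=8(\log R)^2(b_0^2+b_1^2)\,\frac{\pi(\chi/2)^\vartheta}{\sin\pi\vartheta}\ne0.$$
This integral would vanish if $\Psi$ were constant. ∎

### Proof of Theorem 3.3

By Theorem 3.1(c), it suffices to estimate $\lambda_n/n$. Write $s^2=\mathrm{var}(\eta)$ and fix $0<t<1$.

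For the upper bound take $k=\lfloor(\log n)^{1-t}\rfloor$ and $\delta=k^{-2+t}$. Let $Q$ be the Chebyshev polynomial of degree $k$ for $[\delta,c]$, normalized by $Q(0)=1$. Then $|Q|\le1$ on $[0,c]$, and $|Q|\le2\exp(-k\delta^{1/2})$ on $[\delta,c]$. Define the polynomials
$$P(z)=\int_z^c\frac{1-Q(x)}x\,dx,\qquad f(z)=P(z)-P(c-z).$$
Since $-\log(pq)\le|\eta|+2$,
$$|\ell(z)-f(z)|\le(|\eta|+2)\big\{2\exp(-k^{t/2})+1(z\notin[\delta,c-\delta])\big\}.$$
In particular $f$ is uniformly bounded on $[c/4,3c/4]$. Bernstein's bound on the growth of polynomials off an interval then gives $\|f\|\le C^k=n^{o(1)}$.

The event $z\notin[\delta,c-\delta]$ requires $|\eta|\ge\log(1/\delta)-C$. Substituting $f$ in (4) and using the normal tail bound, we obtain
$$\log(\lambda_n/n)\le-\{(2-t)^2(1-t)^2+o(1)\}(\log\log n)^2/(2s^2).$$

For the lower bound, the minimizer $f^*$ satisfies $\|f^*\|^2\le Cn$. As $c<1$, its Taylor polynomial $P$ of degree $k=\lceil C'\log n\rceil$ is within $1/n$ of $f^*$ on $[0,c]$, for a suitable $C'$. Put $\delta=k^{-2-t}$, $\mathcal J=[\delta,c-\delta]$ and $b=\max_{\mathcal J}|\ell-P|$. Markov's inequality for polynomials gives $|P'|\le Ck^2(b+\log k)$ on $\mathcal J$.

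If $b\le1$, then $|P(\delta)-P(30\delta)|=o(1)$, whereas $\ell(\delta)-\ell(30\delta)>3$. This is impossible for large $n$, so $b>1$. Then $|(\ell-P)'|\le Ck^3b$ on $\mathcal J$. Consequently $|\ell-f^*|\ge1/3$ on a subinterval of $\mathcal J$ of length at least $k^{-3}/C$.

Throughout $\mathcal J$, the product of $\tau$ and the density of $z$ is at least $\exp[-\{1+o(1)\}(\log\delta)^2/(2s^2)]$. Therefore
$$\log(\lambda_n/n)\ge-\{(2+t)^2+o(1)\}(\log\log n)^2/(2s^2).$$
Letting $t\to0$ completes the proof. ∎

### Proof of Theorem 4.1

In either model, conditioning on the frailties gives $V\ge\mathrm{diag}\{p_jq_j/(1+q_j)\}$, so every eigenvalue of $\tilde V$ is at least two. The off-diagonal entries of $\tilde V$ are $\rho_{jk}/(1-\rho_{jk}q_jq_k)$, where $\rho_{jk}$ is the frailty correlation. The two matrices $\tilde V$ thus differ by a block diagonal matrix with blocks of fixed size and bounded entries. Each is therefore at most a constant multiple of the other, which proves the statement for $\mathcal V_n(h)$.

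Keeping one observation per individual gives a two-level cluster with correlation $\rho_2$ and size proportional to $n$. Theorem 3.1(b) then gives $\mathcal V_n^{\rm ML}(h)\le C|h|^2/n$. Conversely, if all frailties are observed, the information for $\beta$ is $nE\{XX^Tx^2/(e^x-1)\}$, where $x=ae^{-\eta}$. This is at most $nE(XX^T)$, so $\mathcal V_n^{\rm ML}(h)\ge|h|^2/(Cn)$. ∎
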